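\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}

\begin{document}

\title{The Voronoi Diagram of Weakly Smooth Planar Point Sets Requires
Polynomial Bandwidth in One Round on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Jansson, Levcopoulos and Lingas showed that the Voronoi diagram within a
unit square of a $(\frac12,4\sqrt2)$-smooth set of $n^2$ points with
$O(\log n)$-bit coordinates can be computed in $O(\log n)$ rounds on the
congested clique with $n$ nodes. We determine the message size needed to
reduce the number of rounds to one. For $(\varepsilon,d)$-smooth sets,
where $0<\varepsilon\le1$ and $d\ge4\sqrt2$ are constants, messages of
$\Theta(\min\{n^{2\varepsilon},n\log n\})$ bits are necessary and
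sufficient to list the dual Delaunay edges in one round, with shared
randomness and with high probability (w.h.p.). The lower bound holds even
though any node may output any edge. Without shared randomness, and in
particular deterministically, success w.h.p.\ requires $\Omega(n/\log n)$
bits for every $\varepsilon>0$. In contrast, two randomized rounds with
$O(\log^2n)$-bit messages suffice for all point sets in general position.
\end{abstract}

\section{Introduction}

In the \emph{congested clique} model of Lotker et al.~\cite{LPPP}, $n$
nodes with unlimited computing power communicate in synchronous rounds.
In a round, every node may send a separate message of at most $b$ bits to
every other node. The standard value of the \emph{bandwidth} $b$ is
$O(\log n)$. With this bandwidth, $n^2$ items held in batches of $n$ can
be routed and sorted in $O(1)$ rounds~\cite{L}.

Geometric problems on $n^2$ points with $O(\log n)$-bit coordinates were
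studied in this model by Jansson et al.~\cite{JLLP}. Among other things,
they computed the Voronoi diagram of uniformly random points within a unit
square in $O(1)$ rounds w.h.p. Jansson, Levcopoulos and Lingas~\cite{JLL}
then replaced randomness of the input by a weak smoothness condition.
Roughly, a set of $n^2$ points is $(\varepsilon,d)$-smooth if no square
with $n^{2\varepsilon}$ points has an empty square of equal size within
$d$ side lengths. They gave a deterministic $O(\log n)$-round protocol for
$\varepsilon=\frac12$ and $d=4\sqrt2$.

How far can the number of rounds be reduced, and what is smoothness worth
at the limit? A super-constant lower bound for randomized protocols is not
to be expected, in view of Goodrich's constant-round algorithm in the
related BSP model~\cite{G}. More generally, multi-round lower bounds on
the congested clique meet barriers from circuit complexity~\cite{DKO}.
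Bounds such as the one for triangle listing~\cite{IL} rely on an output
much larger than the input, while a planar Voronoi diagram has linear size.

We therefore consider a single round. The closest earlier results are the
following two. Robinson~\cite{R} proved that a one-round minimum spanning
tree protocol needs bandwidth $\Omega(\log^3n)$, provided that each tree
edge is output by one of its endpoints. Beame, Koutris and
Suciu~\cite{BKS} proved polynomial one-round lower bounds for joins in the
massively parallel model, where any machine may output any answer. An
answer to a join is certified by a constant number of input tuples, and
the difficulty is to bring them together. Our bounds have a different
source, namely the difficulty of certifying that a circle is empty. To our
knowledge, no polynomial lower bound on the bandwidth for planar Voronoi
diagrams has been published for this model, even for unrestricted point
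sets.

The task we consider is to list the Delaunay edges dual to the Voronoi
edges within the unit square. Any node may list any edge, and repetitions
are allowed. For constants $0<\varepsilon\le1$ and $d>0$ we prove the
following.
\begin{enumerate}
\item A one-round protocol for $(\varepsilon,d)$-smooth sets that succeeds
w.h.p.\ needs bandwidth $\Omega(\min\{n^{2\varepsilon},n\log n\})$, even
with shared randomness. For $\varepsilon\le\frac12$, this holds already
for success probability $\frac23$ (Theorem~\ref{theo: shared}).
\item Without shared randomness, success w.h.p.\ in one round needs
bandwidth $\Omega(n/\log n)$, however small $\varepsilon$ is
(Theorem~\ref{theo: private}).
\item For $d\ge4\sqrt2$, the first bound is attained up to a constant
factor by a protocol with shared randomness (Theorem~\ref{theo: one}).
\end{enumerate}
Thus, with shared randomness, the point sets of~\cite{JLL} need
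$\Theta(n)$-bit messages in one round. For any $\varepsilon>\frac12$, and
so for unrestricted sets, sending the whole input to one node is
asymptotically optimal among one-round protocols that succeed w.h.p. For
$\varepsilon<\frac12$, smoothness saves a polynomial factor, but only if
the nodes share randomness.

These polynomial bounds do not extend to two randomized rounds. We observe
that standard random sampling~\cite{CS,G} yields a two-round protocol with
bandwidth $O(\log^2n)$ (Theorem~\ref{theo: two}). At that bandwidth, the
randomized round complexity of the problem of~\cite{JLL} is hence exactly
two.

As in~\cite{JLL}, inputs are in general position: no three points are on a
line and no four on a circle. Our hard inputs obey this restriction and
have $O(\log n)$-bit coordinates.

Section 2 collects definitions, facts, and the geometric lemmata common to
both lower bounds. Sections 3 and 4 contain the lower bounds with and
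without shared randomness. Section 5 presents the protocols, and Section 6
lists open problems.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$, take logarithms to base 2, and assume that
$n$ is sufficiently large. Throughout,
\[
U=[0,1]^2,\qquad m=n^{2\varepsilon},\qquad k=\lceil2\log n\rceil .
\]
The input is a set $S\subset U$ of $n^2$ points, also called
\emph{sites}, split arbitrarily into batches $S_1,\dots,S_n$ of size $n$.
Node $i$ holds $S_i$. All coordinates are multiples of $2^{-B}$, where
$B=O(\log n)$. The lower bounds assume $B\ge c_0\log n$ for a suitable
absolute constant $c_0$.

\begin{definition}[\cite{JLL}]
The set $S$ is \emph{$(\varepsilon,d)$-smooth} if the following holds for
all squares $Q,R\subseteq U$ of a common side length $\ell$ at distance at
most $d\ell$: if $|Q\cap S|\ge m$, then $R\cap S\ne\emptyset$.
\end{definition}

\begin{definition}
Let $D(S)$ be the set of pairs $\{u,v\}\subseteq S$ such that some point
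of $U$ has both $u$ and $v$ as nearest sites. A protocol \emph{lists
$D(S)$ with error $\delta$} if, for every admissible input, the union of
the outputs of the nodes equals $D(S)$ with probability at least
$1-\delta$. It lists $D(S)$ \emph{w.h.p.} if $\delta\le n^{-2}$.
\end{definition}

So $D(S)$ consists of the Delaunay edges dual to the Voronoi edges that
meet $U$. A lower bound for listing $D(S)$ applies to every distributed
representation of the Voronoi diagram within $U$ that stores each edge
with its two sites.

A message of at most $b$ bits, possibly empty, has fewer than $2^{b+1}$
values. A protocol is extended arbitrarily, within its bandwidth, to
inputs that are not smooth. We use the chain rule, Pinsker's inequality,
and the Chernoff bound in the following forms, where $I$ denotes mutual
information in bits.

\begin{fact}\cite{CT}\label{fact: info}
(a) If $X_1,\dots,X_K$ are independent and $M$ has at most $2^{b+1}$
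values, then
$\sum_tI(X_t;M)\le\sum_tI(X_t;M\mid X_1,\dots,X_{t-1})\le b+1$.

(b) The total variation distance between the distribution of $M$ and its
conditional distribution given $X$ has expectation at most
$\sqrt{I(X;M)/2}$.
\end{fact}

\begin{fact}\cite{H}\label{fact: chernoff}
If a sum of independent random variables with values in $[0,1]$ has mean
at most $\mu$, then it is at least $t>0$ with probability at most
$(e\mu/t)^t$.
\end{fact}

We shall describe hard inputs with real coordinates and then round them.
The next lemma lets each node do so on its own.

\begin{lemma}\label{lem: round}
For every constant $c$ there are pairwise disjoint sets
$W_{i,t}\subset U$, $i,t\in[n]$, of points with $O(\log n)$-bit
coordinates such that their union is in general position and every point
of $U$ is within distance $n^{-c}$ of each $W_{i,t}$.
\end{lemma}
\begin{proof}
Divide $U$ into $n^{O(1)}$ equal dyadic squares of diameter at most
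$n^{-c}$. We choose one point for each square and each pair $(i,t)$, one
after another. A new point has to avoid the earlier points and the
$n^{O(1)}$ lines and circles they span. A line or a circle contains at
most $2G$ points of a $G\times G$ grid. Hence a dyadic grid in the square
with $G=n^{O(1)}$ has an admissible point.
\qed
\end{proof}

Let $g=\lfloor n/2\rfloor$ and divide $U$ into $g\times g$ equal
\emph{cells}, so that $n^2/5\le g^2\le n^2/4$. Inside a cell we use local
coordinates in which the cell is $[-10,10]^2$. To \emph{round} an input is
to replace the $t$-th point of node $i$ by the nearest point of $W_{i,t}$,
with a fixed rule for ties. We choose $c$ so that points move by at most
$n^{-37}$ in local coordinates. The rounded points are distinct and in
general position, even if some of the original points coincide.

\begin{lemma}\label{lem: smooth}
Suppose that no site is on the boundary of a cell, and that each cell
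contains at least one and fewer than $m/36$ sites. Then $S$ is
$(\varepsilon,d)$-smooth for every $d$.
\end{lemma}
\begin{proof}
A square of side less than $3/g$ has width and height less than $5/g$. It
meets at most 36 cells, so it contains fewer than $m$ sites. A square in
$U$ of side at least $3/g$ contains an axis-parallel square of side
$3/(\sqrt2g)>2/g$, hence a whole cell, hence a site.
\qed
\end{proof}

We identify the circle with center $o$ and radius $\rho$ with the point
$\gamma=(o,\rho)\in\mathbb{R}^3$. Let $\Gamma=[0,1]^2\times[2,3]$. The
\emph{frame} of a circle $\gamma\in\Gamma$ in a cell consists of its
leftmost, rightmost and lowest points. The first two, after rounding, form
the \emph{test edge} of the cell. A \emph{filler} is a point with local
coordinates $(9,9)$.

\begin{lemma}\label{lem: test}
Suppose that, before rounding, a cell contains the frame of a circle
$\gamma\in\Gamma$, some fillers, and a collection $Z$ of further points.
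Suppose that each point of $Z$ is at least 1 higher than the center of
$\gamma$ and at distance at least $n^{-36}$ from the circle $\gamma$. Then
the test edge is in $D(S)$ if and only if no point of $Z$ is inside
$\gamma$.
\end{lemma}
\begin{proof}
The circle $\gamma'$ through the rounded frame differs from $\gamma$ by
$O(n^{-37})$ in center and radius. So a rounded point of $Z$ is inside
$\gamma'$ exactly when the original is inside $\gamma$. Fillers and points
of other cells are outside $\gamma'$. If $\gamma'$ is empty, then its
center shows that the test edge is in $D(S)$. Otherwise, there is a site
inside $\gamma'$ above the test edge and a site on $\gamma'$ below it.
Every circle through the endpoints of the test edge then has one of these
two sites in its interior.
\qed
\end{proof}

\section{The hidden circle approach}

Our gadget consists of a random circle and $k$ \emph{players}. Each player
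holds a short row of points that almost touches the circle. A single digit
of a single point decides whether the row enters the circle, and the
player does not know which digit this is. For one player, this is the
augmented indexing problem, encoded by comparisons of numbers as
in~\cite{MNSW}.

The new difficulty is that there are $n$ receivers, and it is enough that
one of them is lucky. Moreover, the inputs of the players are correlated
through the circle, and the players might use this to make their guesses
succeed together. We show that they cannot, because each of them touches
the circle from an independent random direction.

Let $3\le L\le n/2$ be an integer, and put
\[
K=kL,\qquad \alpha=n^{-16},\qquad \beta=\alpha^2/12 .
\]
We order $[L]\times[k]$ lexicographically. For a string
$x\in\{-1,1\}^{[L]\times[k]}$, let $x_{<J}$ be its part before position
$J$, and let $h_{t,r}=\sum_{j=1}^rx_{t,j}3^{-j}$. Note that
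$|h_{t,r}|<\frac12$. Finally, let $e_\theta=(\cos\theta,\sin\theta)$ and
$f_\theta=(-\sin\theta,\cos\theta)$.

\par\vskip5pt\noindent
{\bf construction} $GADGET(L)$
\begin{enumerate}
\item Draw $\gamma=(o,\rho)$ uniformly from $\Gamma$. Give its frame to an
\emph{owner}, who is not one of the players.
\item Independently for each of the $k$ players do
\begin{enumerate}
\item Draw $\theta\in[1,2]$, $s\in[0,1]$ and $J=(t,r)\in[L]\times[k]$
uniformly and independently.
\item Draw a string $x$ with independent digits. The digit $x_J$ equals
$-1$ with probability $1/k$, and the other digits are uniform.
\item Put $\sigma=t\alpha f_\theta+\beta h_{t,r-1}e_\theta$ and
$w=(o',\rho')=(o-se_\theta-\sigma,\ \rho+s)$.
\item Give the player the $L$ points
\[
z_{t'}=o'+\rho'e_\theta+t'\alpha f_\theta+\beta h_{t',k}e_\theta,
\qquad t'\in[L].
\]
\end{enumerate}
\end{enumerate}

The points of a player are a function of its triple $(\theta,w,x)$. The
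gadget is \emph{blocked} if $x_J=-1$ for some player, and \emph{open}
otherwise. It is open with probability $(1-1/k)^k\ge\frac14$. Its
\emph{side information} $Y$ consists of $\gamma$ and the tuples
$(\theta,s,J,x_{<J})$ of all players. Observe that $Y$ determines every
$w$, and that the remaining digits are independent given $Y$.

\begin{lemma}\label{lem: gadget}
If a cell contains a gadget and otherwise only fillers, then its test edge
is in $D(S)$ if and only if the gadget is open.
\end{lemma}
\begin{proof}
Fix a player and put $\Delta=h_{t',k}-h_{t,r-1}$, so $|\Delta|<1$. Then
\[
z_{t'}-o=(\rho+\beta\Delta)e_\theta+(t'-t)\alpha f_\theta .
\]
Since $\rho\sin\theta>1.6$, all these points are at least 1 higher than
$o$. For $t'\ne t$,
\[
|z_{t'}-o|^2\ge\rho^2-6\beta+\alpha^2=\rho^2+6\beta\ge(\rho+\beta/2)^2 .
\]
For $t'=t$, we have $|z_t-o|=\rho+\beta\Delta$, where
$\Delta=\sum_{j=r}^kx_{t,j}3^{-j}$ has the sign of $x_J$ and absolute
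value at least $3^{-k}/2$. As $\beta3^{-k}/2\ge n^{-36}$,
Lemma~\ref{lem: test} applies.
\qed
\end{proof}

Put $\lambda_\theta=(-e_\theta,1)\in\mathbb{R}^3$, so that
$w=\gamma+s\lambda_\theta-(\sigma,0)$. The next lemma says that the tiny
shift $\sigma$ is hardly visible in $w$, even if $\gamma$ is known to lie
in an arbitrary set of moderately small volume. Its proof is the usual
Fourier argument for averaging lemmata, cf.~\cite{GLPS}. A discrete lemma
on lines plays a comparable role in the two-party lower bound for
point--line incidence in~\cite{GHRS}.

\begin{lemma}\label{lem: average}
Let $A\subseteq\Gamma$ be measurable and
$F_\theta(y)=\int_0^1\mathbf{1}_A(y-s\lambda_\theta)\,ds$. If
$\eta:[1,2]\to\mathbb{R}^3$ is measurable and
$|\eta(\theta)|\le\zeta\le1$ for all $\theta$, then
\[
\int_1^2\!\int_{\mathbb{R}^3}
|F_\theta(y+\eta(\theta))-F_\theta(y)|\,dy\,d\theta=O(\zeta^{1/5}),
\]
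with an absolute implied constant.
\end{lemma}
\begin{proof}
We first show that for every nonzero $\xi\in\mathbb{R}^3$,
\[
\Psi(\xi):=\int_1^2\min\{1,\,4/(\xi\cdot\lambda_\theta)^2\}\,d\theta
=O(|\xi|^{-2/5}).
\]
Put $\tau=|\xi|^{-4/5}$. As $\Psi\le1$, we may assume $\tau\le\frac14$.
Write $\xi\cdot\lambda_\theta=\xi_3-\kappa\cos(\theta-\theta_0)$, where
$\kappa\ge0$ and $\kappa^2+\xi_3^2=|\xi|^2$. Consider the angles with
$|\xi\cdot\lambda_\theta|\le\tau|\xi|$. If $\kappa<|\xi|/2$, there are
none, since $|\xi_3|-\kappa>|\xi|/4$. Otherwise, their values
$\cos(\theta-\theta_0)$ lie in an interval of length at most $4\tau$, so
they form a set of measure $O(\sqrt\tau)$. The other angles contribute at
most $4/(\tau|\xi|)^2$. Both terms are $O(|\xi|^{-2/5})$.

Let $u_\theta(y)=F_\theta(y+\eta(\theta))-F_\theta(y)$. The Fourier
transform of $u_\theta$ is that of $\mathbf{1}_A$ multiplied by
$(e^{i\xi\cdot\eta(\theta)}-1)\int_0^1e^{-is\xi\cdot\lambda_\theta}ds$.
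These two factors have modulus at most $\min\{2,\zeta|\xi|\}$ and
$\min\{1,2/|\xi\cdot\lambda_\theta|\}$, respectively. The volume $|A|$ is
at most 1, and $\min\{4,a^2\}\le4a^{2/5}$ for $a\ge0$. By Plancherel's
theorem,
\[
\int_1^2\|u_\theta\|_2^2\,d\theta
\le\sup_{\xi\ne0}\ \min\{4,\zeta^2|\xi|^2\}\,\Psi(\xi)=O(\zeta^{2/5}).
\]
All $u_\theta$ vanish outside a fixed bounded set, so the Cauchy--Schwarz
inequality completes the proof.
\qed
\end{proof}

\begin{lemma}\label{lem: doubt}
Suppose that each player of a gadget produces a message from its triple
$(\theta,w,x)$ and its own coins, the coins being independent of each
other and of the gadget. Suppose that all players, with at most one fixed
exception, use at most $b$ bits, where $b+1\le K/600$. Then, with
probability at least $1-n^{-2}$,
\[
\Pr[\text{the gadget is blocked}\mid Y,\text{ all messages}]\ge\tfrac1{10}.
\]
\end{lemma}
\begin{proof}
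Consider a player with a short message $M$. For fixed $\theta,w,J$ and a
\emph{uniform} string $x$, let $\pi=\Pr[x_J=-1\mid x_{<J},M]$. This
defines $\pi$ as a function of $(\theta,w,J,x_{<J},M)$. Call the player
\emph{cleared} if $\pi<\frac14$, and let $G(\theta,w,x,J)$ be the
probability of this event over the player's coins. Let $H$ be the binary
entropy function. By Fact~\ref{fact: info}(a), $1-H(\pi)$ has mean at most
$(b+1)/K$ when $x$ and $J$ are uniform. As $1-H(\frac14)>\frac16$,
Markov's inequality gives
\begin{equation}\label{eq: index}
\E_{x,J}\,G(\theta,w,x,J)\le\tfrac1{100}
\qquad\text{for all }\theta,w .
\end{equation}

Next we show that a similar bound holds conditionally on almost every
circle. Modify Step 2(b) by making $x_J$ uniform too, and let
$\varphi(\gamma)$ be the probability that the player is then cleared,
given $\gamma$. Put $A=\{\gamma\in\Gamma:\varphi(\gamma)>\frac1{50}\}$.
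The shift $\sigma$ depends only on $(\theta,x,J)$, and
$|\sigma|\le n^{-15}$. We change the variable from $\gamma$ to $w$, and
then apply Lemma~\ref{lem: average} for each fixed pair $(x,J)$:
\begin{align*}
\frac{|A|}{50}\le\int_A\varphi(\gamma)\,d\gamma
&=\E_{\theta,x,J}\int F_\theta(w+(\sigma,0))\,G(\theta,w,x,J)\,dw\\
&\le\E_{\theta,x,J}\int F_\theta(w)\,G(\theta,w,x,J)\,dw+O(n^{-3})\\
&\le\frac{|A|}{100}+O(n^{-3}).
\end{align*}
The last step uses (\ref{eq: index}) and $\int F_\theta=|A|$. Hence
$|A|=O(n^{-3})$.

Return to the actual gadget. There, each pair $(x,J)$ is at most twice as
likely as under the uniform distribution. Except with probability
$O(kn^{-3})$, the circle $\gamma$ avoids the sets $A$ of all players with
short messages. Given such a circle, these players are cleared
independently, each with probability at most $\frac1{25}$. So $k/2$ or
more of them are cleared with probability at most
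$2^k25^{-k/2}=(2/5)^k\le n^{-2.6}$. Thus, with probability at least
$1-n^{-2}$, at least $k/2-1\ge k/3$ players with short messages are not
cleared.

Given $Y$, the pairs $(x,M)$ of the players are independent. Therefore
their digits $x_J$ remain independent when we also condition on all
messages. By Bayes' rule, the conditional odds of $x_J=-1$ for a player
with a short message are $\frac1{k-1}\cdot\frac\pi{1-\pi}$. If the player
is not cleared, then the conditional probability of $x_J=-1$ is thus at
least $\frac1{3k}$. Finally,
$1-(1-\frac1{3k})^{k/3}\ge1-e^{-1/9}>\frac1{10}$.
\qed
\end{proof}

By Lemma~\ref{lem: doubt}, a node that outputs a test edge almost always
takes a constant risk. With enough gadgets, some node has to take this
risk too often. This gives our main result.

\begin{theorem}\label{theo: shared}
Let $0<\varepsilon\le1$ and $d>0$ be constants, and let
$0<\delta\le\frac13$. Every one-round protocol that lists $D(S)$ with
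error $\delta$ for $(\varepsilon,d)$-smooth sets $S$ of $n^2$ points with
$O(\log n)$-bit coordinates has bandwidth
\[
\Omega(\min\{n^{2\varepsilon},\ n/\delta,\ n\log n\}),
\]
even if the nodes share randomness.
\end{theorem}
\begin{proof}
By increasing $\delta$, we may assume $\delta\ge1/\log n$. Put
\[
T=\lceil100\delta n\rceil,\qquad
L=\Big\lfloor\frac{\min\{m,n/\delta\}}{500k}\Big\rfloor .
\]
Then $3\le L\le n/2$, and $K=kL$ has the order of the claimed bound.
Suppose that the bandwidth $b$ satisfies $b+1\le K/600$.

Place $T$ independent gadgets in $T$ distinct cells. Deal their
$T(k+1)\ge n$ roles, owners and players, cyclically to the nodes, gadget
by gadget. The roles of one gadget go to distinct nodes. A node gets at
most $2T(k+1)/n\le250\delta k$ roles, and hence at most $n/2$ points.
Complete all batches with fillers, spread evenly over the cells, and fix
the position of every point in its batch in advance. There are between
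$n^2/2$ and $n^2$ fillers, so each cell gets at least one and at most five.
A cell thus contains at most $K+8<m/36$ points. By
Lemma~\ref{lem: smooth}, the rounded input is always admissible.

Fix a node $j$. For $c\in[T]$, let $\mathcal{F}_c$ consist of all coins of
the protocol, the side information of all gadgets, the strings of the
gadgets $1,\dots,c-1$, the batch of $j$, and the messages received by $j$.
We claim that with probability at least $1-n^{-2}$,
\begin{equation}\label{eq: risk}
\Pr[\text{gadget $c$ is blocked}\mid\mathcal{F}_c]\ge\tfrac1{10}.
\end{equation}
Indeed, fix the coins of the protocol, the side information of the gadgets
other than $c$, and the strings of the earlier gadgets. Only gadget $c$
and the undisclosed digits of the later gadgets remain random. These
digits are independent, and each affects the batch of one node only. We
regard them as the coins of that node. What $j$ obtains from a player of
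gadget $c$ is now a message as in Lemma~\ref{lem: doubt}. If $j$ is itself
a player, its batch is the exceptional message. What $j$ obtains from the
other nodes, including its own batch if it is not a player, is a function
of their coins and of the circle of gadget $c$. Given the side information
of gadget $c$, this is independent of the strings and messages of the
players. So the claim follows from Lemma~\ref{lem: doubt}.

Let $E_{j,c}$ be the event that $j$ outputs the test edge of gadget $c$
and does not output the test edge of any blocked gadget $c'<c$. This event
is determined by $\mathcal{F}_c$. By (\ref{eq: risk}),
\[
\Pr[E_{j,c}\text{ and gadget $c$ is blocked}]
\ge(\Pr[E_{j,c}]-n^{-2})/10 .
\]
For fixed $j$, the events on the left are disjoint. By
Lemma~\ref{lem: gadget}, each of them implies that the protocol fails.
Hence $\sum_c\Pr[E_{j,c}]\le10\delta+Tn^{-2}$.

On the other hand, if gadget $c$ is open and the protocol succeeds, then
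$E_{j,c}$ occurs for some $j$. The protocol succeeds with probability at
least $\frac23$ on every input, so this happens with probability at least
$\frac14\cdot\frac23$. Summing over $c$ and $j$, we obtain
\[
T/6\le10\delta n+T/n\le T/10+T/n,
\]
a contradiction.
\qed
\end{proof}

\section{The case without shared randomness}

Without shared randomness, hard inputs exist with only $O(\log n)$ points
in every cell. The idea is to let $k$ nodes work against each receiver.
One after another, they place random points in the cells that the receiver
could still certify as empty. Each of them halves the weight of such
cells.

\begin{theorem}\label{theo: private}
Let $0<\varepsilon\le1$ and $d>0$ be constants. Every one-round protocol
that is deterministic or uses only private coins, and lists $D(S)$ w.h.p.\
for $(\varepsilon,d)$-smooth sets $S$ of $n^2$ points with
$O(\log n)$-bit coordinates, has bandwidth $\Omega(n/\log n)$.
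\end{theorem}
\begin{proof}
Put $L=\lfloor n/(400k)\rfloor$ and suppose that $b+1\le L/8$. Every cell
gets the frame of the circle with center $(0,0)$ and radius 2. A
\emph{blocker} is a point with local coordinates $(0,1)$. By
Lemma~\ref{lem: test}, the test edge of a cell is in $D(S)$ exactly when
the cell has no blocker.

The \emph{targets} of node $i$ are the nodes $i+1,\dots,i+k$ modulo $n$.
For each target $j$, node $i$ holds $L$ blockers whose cells are drawn
from a distribution $\mu_{ij}$ defined below. All draws are independent.
There are at most $n^2/400$ blockers and at most $3n^2/4$ frame points. We
add at most five fillers per cell to reach $n^2$ points. Frame points and
fillers complete the batches in a fixed way, and the input is rounded.

We define the distributions for $i=1,\dots,n$ in turn. The \emph{load} of
a cell is the expected number of blockers placed in it by the nodes
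processed so far. A cell is \emph{live} if its load is at most $\frac14$.
At most $n^2/100$ cells ever cease to be live, so at least $n^2/6$ are
always live. For each node $j$ and cell $C$ we maintain a weight
$\omega_j(C)\in[0,1]$, initially 1. Let $Z_j$ be the sum of $\omega_j(C)$
over the currently live cells.

When node $i$ is processed, we first choose $\mu_{ij}$ for all its targets
$j$. If $Z_j\ge n/100$, then $\mu_{ij}(C)=\omega_j(C)/Z_j$ on the live
cells. Otherwise, $\mu_{ij}$ is uniform on the live cells. In both cases
$\mu_{ij}(C)\le100/n$. So node $i$ adds at most $100kL/n\le\frac14$ to the
load of a live cell, and no load ever exceeds $\frac12$.

The distribution $P$ of the message $M$ from $i$ to a target $j$ is now
determined. By Fact~\ref{fact: info}(a), the cell $X$ of one of the $L$
blockers drawn from $\mu_{ij}$ satisfies $I(X;M)\le\frac18$. Fix such a
blocker and call it \emph{special} for $(i,j)$. For any cell $C$, let
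$P_C$ be the distribution of $M$ when this blocker is forced into $C$. Say
that $M$ \emph{excludes} $C$ if $P_C(M)<P(M)/2$, and let $p_{ij}(C)$ be
the probability of this event under $P$. The total variation distance of
$P$ and $P_C$ is at least $p_{ij}(C)/2$. Thus Fact~\ref{fact: info}(b)
gives
\[
\sum_C\mu_{ij}(C)\,p_{ij}(C)\le\tfrac12 .
\]
We finish the processing of $i$ by multiplying $\omega_j(C)$ by
$p_{ij}(C)$, for all targets $j$ and all cells $C$, and by updating the
loads.

The sum $Z_j$ never increases. Each of the $k$ nodes with target $j$ at
least halves it, unless it is already below $n/100$. As $2^k\ge n^2$, in
the end $Z_j\le n/100$ for all $j$. By averaging, there is a cell $C$ that
is live in the end and satisfies $\sum_j\omega_j(C)\le0.06$. Let $e$ be
its test edge.

By Fact~\ref{fact: chernoff}, with probability at least $1-n^{-2}$ every
cell receives fewer than $k$ blockers. In that case the input is smooth by
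Lemma~\ref{lem: smooth}, also after one blocker has been moved. Hence the
protocol fails with probability at most $2n^{-2}$, both on our random
input and when one blocker is forced into $C$.

Since coins are private, the messages received by a node $j$, its batch,
and its coins are mutually independent. So the probability that the
messages from all $k$ nodes with target $j$ exclude $C$ equals
$\omega_j(C)$. Let $i$ be one of these nodes. If the special blocker for
$(i,j)$ is forced into $C$, then $e\notin D(S)$, and the only change seen
by $j$ is that $P$ is replaced by $P_C$. A message that does not exclude
$C$ keeps at least half of its probability. Therefore, without forcing,
\[
\Pr[j\text{ outputs }e\text{ and the message from $i$ does not exclude }C]
\le4n^{-2}.
\]
It follows that $e$ is output with probability at most
\[
\sum_j(\omega_j(C)+4kn^{-2})\le0.06+4k/n .
\]
But $C$ is live, so it has no blocker with probability at least $\frac34$.
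Thus $e$ is output with probability at least $\frac34-2n^{-2}$, a
contradiction.
\qed
\end{proof}

\section{Protocols with one and two rounds}

Both protocols use the standard triangulation of a Voronoi diagram, known
from random sampling algorithms~\cite{CS}. A message that would exceed the
stated bandwidth is dropped, and we count this as a failure.

\begin{lemma}\label{lem: pieces}
For a nonempty $P\subseteq S$, the square $U$ can be covered by $O(|P|)$
closed, possibly degenerate triangles $uaa'$, called the \emph{pieces} of
$P$, with the following properties.
\begin{enumerate}
\item The vertex $u$ is in $P$, and the piece has an $O(\log n)$-bit
description.
\item The two \emph{discs of the piece}, that is, the closed discs with
centers $a$ and $a'$ and with $u$ on the boundary, have no point of $P$ in
their interiors.
\item If $z$ is in the piece and $|z-v|\le|z-u|$, then $v$ is in one of
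these discs.
\end{enumerate}
\end{lemma}
\begin{proof}
The Voronoi regions of $P$, clipped to $U$, are convex polygons with
$O(|P|)$ sides in total. Their vertices have $O(\log n)$-bit rational
coordinates. Join each side $aa'$ to the site $u$ of its region. The first
two properties are immediate. For the third, let $v\ne u$. The function
$y\mapsto|y-v|^2-|y-u|^2$ is affine, positive at $u$, and nonpositive at
$z$. So it is nonpositive at $a$ or at $a'$.
\qed
\end{proof}

Following~\cite{JLL}, a \emph{basic square} of level $i$ is a closed
square of the $2^i\times2^i$ grid on $U$. For such a square $R$, the
region $TL(R)$ is the part of $U$ covered by the $5\times5$ block of equal
squares centered at $R$. We use the levels $0,\dots,B+3$. The next lemma
is the key observation of~\cite{JLL}, with $m$ in place of $n$.

\begin{lemma}\label{lem: leaf}
If $S$ is $(\varepsilon,4\sqrt2)$-smooth, then every $z\in U$ lies in a
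basic square $R$ with $R\cap S\ne\emptyset$ and $|TL(R)\cap S|\le100m$.
\end{lemma}
\begin{proof}
In a nested sequence of basic squares containing $z$, one per level, let
$R$ be the first with $|TL(R)\cap S|\le100m$. It exists, since at level
$B+3$ this region holds at most one site. If $R=U$, we are done.
Otherwise, the region $TL$ of the parent of $R$ holds more than $100m$
sites and consists of at most 100 squares of the size of $R$. One of them
holds at least $m$ sites, and it is within $4\sqrt2$ side lengths of $R$.
So $R$ contains a site.
\qed
\end{proof}

In one round the nodes cannot find the right level, so they serve all
levels at once. Sending all sites of $TL(R)$ to a random node could cost
order $m\log n$ bits on a link. We save the logarithmic factor by sending
only a random part of each local diagram, and repeating this so often that
the right parts meet somewhere. This is a variant of the hypercube method
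for joins, see~\cite{BKS}. Put $q=\lceil400m/\log m\rceil$.

\par\vskip5pt\noindent
{\bf protocol} $ONE\mbox{-}ROUND(S)$
\par\noindent
{\em Input}: An $(\varepsilon,4\sqrt2)$-smooth set $S$ in batches
$S_1,\dots,S_n$, where $\varepsilon\le\frac12$.
\par\noindent
{\em Output}: The set $D(S)$, w.h.p.
\begin{enumerate}
\item A \emph{trial} is a pair $(R,\tau)$, where $R$ is a basic square and
$\tau\in[\lceil\sqrt m\,\rceil]$. The shared randomness assigns each trial
to an independent, uniformly random node.
\item Each node $i$, for each trial $(R,\tau)$ with
$P=S_i\cap TL(R)\ne\emptyset$, does the following.
\begin{enumerate}
\item It splits the pieces of $P$ into $\lceil|P|/q\rceil$ groups of size
$O(\min\{|P|,q\})$, and picks one group uniformly at random.
\item It sends a \emph{record} to the node of the trial. The record holds
$(R,\tau)$, the pieces of the group, and the points of $P$ in their discs.
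\end{enumerate}
\item The node of a trial $(R,\tau)$ with at least one record forms the
set $P'$ of sites in these records, and the set $A$ of points of $R$
covered by every received group. For each $z\in A$ whose distance from
$P'$ is less than twice the side of $R$, it outputs all pairs of nearest
sites of $z$ in $P'$.
\end{enumerate}

\begin{lemma}\label{lem: correct}
If all records are delivered, then $ONE\mbox{-}ROUND(S)$ outputs only
pairs in $D(S)$, and it misses a pair with probability
$O(n^2\exp(-m^{1/4}))$.
\end{lemma}
\begin{proof}
Let $z\in A$. By Lemma~\ref{lem: pieces}, the record of node $i$ contains
all nearest sites of $z$ in $S_i\cap TL(R)$. So $z$ has the same nearest
sites in $P'$ as in $S\cap TL(R)$. Sites outside $TL(R)$ are at least two
side lengths away from $z$. Hence every output pair is in $D(S)$.

For each of the $O(n^2)$ pairs in $D(S)$, fix a point $z\in U$ that has
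both its members as nearest sites, and take $R$ from
Lemma~\ref{lem: leaf}. As $R$ contains a site, the pair is output in every
trial $(R,\tau)$ with $z\in A$. Let $n_i=|S_i\cap TL(R)|$. Since
$\lceil y\rceil\le2^y$ for $y>0$, a trial has $z\in A$ with probability at
least
\[
\prod_{i:\,n_i>0}\frac1{\lceil n_i/q\rceil}\ge2^{-100m/q}\ge m^{-1/4}.
\]
The $\lceil\sqrt m\,\rceil$ trials for $R$ are independent, so all of them
fail with probability at most $\exp(-m^{1/4})$.
\qed
\end{proof}

\begin{lemma}\label{lem: band}
With probability at least $1-n^{-3}$, the protocol $ONE\mbox{-}ROUND(S)$
sends $O(m)$ bits over every link.
\end{lemma}
\begin{proof}
Give a record the weight $\min\{|P|,q\}/q\le1$. By general position, the
discs of a piece contain at most five points of $P$. So a record of weight
$y$ has $O(yq\log n)$ bits. A site lies in $O(\log n)$ regions $TL(R)$.
Hence the records of a node have total weight $O(n\sqrt m\log n/q)$. They
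go to independent random nodes, so the expected weight on a link is
$O(\sqrt m\log n/q)\le m^{-1/3}$. By Fact~\ref{fact: chernoff}, this
weight reaches $t=8/\varepsilon$ with probability at most
$m^{-t/3}\le n^{-5}$. A union bound over the links and the estimate
$q\log n=O(m)$ complete the proof.
\qed
\end{proof}

For $\varepsilon>\frac12$, we simply send all batches to one node, with
bandwidth $O(n\log n)$. Together with Lemmata~\ref{lem: correct}
and~\ref{lem: band} and Theorem~\ref{theo: shared}, this gives the tight
bound.

\begin{theorem}\label{theo: one}
Let $0<\varepsilon\le1$ and $d\ge4\sqrt2$ be constants. The minimum
bandwidth of a one-round protocol with shared randomness that lists $D(S)$
w.h.p.\ for $(\varepsilon,d)$-smooth sets $S$ of $n^2$ points with
$O(\log n)$-bit coordinates is
$\Theta(\min\{n^{2\varepsilon},n\log n\})$.
\end{theorem}

Our last protocol shows that a second round removes the polynomial cost.
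It is a direct combination of random sampling~\cite{CS,G} with routing
through random intermediate nodes~\cite{VB}.

\par\vskip5pt\noindent
{\bf protocol} $TWO\mbox{-}ROUNDS(S)$
\par\noindent
{\em Input}: A set $S$, not necessarily smooth, in batches
$S_1,\dots,S_n$.
\par\noindent
{\em Output}: The set $D(S)$, w.h.p.
\begin{enumerate}
\item Each node samples each of its sites independently with probability
$(\log n)/n$ and sends the sampled sites to all nodes. In the same round,
it sends each of its sites to an independent, uniformly random
\emph{relay} node.
\item All nodes compute the pieces of the whole sample $P$ and divide them
evenly among the nodes by a fixed rule. A relay forwards a site to every
node that has a piece with the site in one of its discs.
\item For each point $z$ in its pieces, a node outputs all pairs of
nearest sites of $z$ among the sites forwarded to it.
\end{enumerate}

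\begin{theorem}\label{theo: two}
For any set $S\subset U$ of $n^2$ points in general position with
$O(\log n)$-bit coordinates, $D(S)$ can be listed w.h.p.\ in two rounds
with private coins and bandwidth $O(\log^2n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem: pieces}, a node is sent all nearest sites of every
point in its pieces. So the output is correct if $P\ne\emptyset$ and no
message is dropped.

Each of the following statements fails with probability $O(n^{-3})$. By
Fact~\ref{fact: chernoff}, every node samples $O(\log n)$ sites, and every
link carries $O(\log n)$ sites in the first round. In particular, each
node gets $O(\log n)$ pieces. Open discs cut out $O(n^6)$ subsets of $S$,
and a subset with at least $9n$ sites is missed by the sample with
probability at most $n^{-9}$. So $P\ne\emptyset$, and each disc of a piece
contains at most $9n+3$ sites. Thus each node is to receive $O(n\log n)$
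sites in the second round. These sites are determined by $P$, and their
relays are independent of $P$. By Fact~\ref{fact: chernoff} again, every
link carries $O(\log n)$ of them.
\qed
\end{proof}

\section{Final remarks}

Our lower bounds concern a single round. At the standard bandwidth
$O(\log n)$, they show that the round bound of~\cite{JLL} cannot be
reduced below two, however the constants $\varepsilon$ and $d$ are chosen.
They do not give a super-constant bound on the number of rounds. We do not
know whether two rounds suffice at the standard bandwidth, or whether two
deterministic rounds suffice with polylogarithmic bandwidth.

Two polylogarithmic gaps remain for one round. With shared randomness,
constant error and $\varepsilon>\frac12$, the optimal bandwidth lies
between $\Omega(n)$ and $O(n\log n)$. With private coins, success w.h.p.\
and $\varepsilon<\frac12$, it lies between $\Omega(n/\log n)$ and
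$O(n\log n)$. Finally, both lower bounds use an adversarial division of
the points into batches. It would be interesting to determine the
one-round bandwidth when an arbitrary point set is dealt to the nodes at
random.

\end{document}
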